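# Static and dynamic routing in undirected single-source networks: the role of scenarios and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare static and dynamic splittable routing for robust network design on undirected networks with one source. When the demand polytope has at most $q$ dominant extreme points, the worst-case ratio between the two optimal costs is $\Theta(q^{1/3})$. When it has dimension at most $p$, the worst-case ratio lies between $\Omega(\sqrt p)$ and $O(\sqrt{p\log(p+1)})$, and a ratio $\Omega(\log n)$ already occurs on $n$ nodes in dimension $O(\log^2 n)$. If the network is directed, or the number of sources is unrestricted, the worst-case ratio is linear in both parameters. The main tool is an exact formula: for each demand pattern, the worst undirected single-source ratio is the least Lipschitz constant of a map that selects feasible solutions of a covering linear program. The upper bound in terms of $p$ also uses Bizeul's $MM^*$ estimate for convex bodies.

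**Keywords**: *Robust Optimization, Network Design, Oblivious Routing, Single-source, Lipschitz Selection.*

## 1 Introduction

Consider a connected undirected network $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ nodes, where a unit of capacity on edge $e$ costs $c_e\ge0$. A source $r$ sends traffic to a set $\mathcal T$ of receivers, and the vector of their demands is only known to lie in a polytope $\mathcal D\subseteq\mathbb R_+^{\mathcal T}$. The *robust network design problem* (RND) asks for the cheapest capacities that can carry every vector of $\mathcal D$.

Under *static* routing, each receiver divides its traffic among paths in proportions fixed in advance. Under *dynamic* routing, the proportions may depend on the whole demand vector. As in [10], we write $OPT(F)$ and $OPT(F\,dyn)$ for the two optimal costs, and we call their ratio the *gap*. The static problem is polynomially solvable [3], while the dynamic one is co$\mathcal{NP}$-hard even with one source [9].

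Frangioni, Pascali and Scutellà proved that the gap is one for the single-source Hose model with unit bounds [10]. They later extended this to all polytopes whose dominant extreme points have disjoint supports [11]. The conclusions of [10] single out two properties of $\mathcal D$, having few dominant points and having gap one, and ask how they are related. We study a quantitative form of that question: how large can the gap be when the uncertainty is simple but the network is arbitrary?

In terms of the network size, the answer is known. The undirected gap is $O(\log n)$, by an observation of Gupta (see [12]) or by Räcke's oblivious routing [16]. Goyal, Olver and Shepherd [12] matched this bound in the single-source Hose model. In directed networks, the worst gap is of the order of the square root of the number of commodities [1, 2].

Much less is known in terms of the dimension $p$ of $\mathcal D$, or of the number $q$ of its dominant extreme points. The symmetry argument of Bertsimas, Goyal and Sun [5] bounds the gap by $p+1$, and hence by $q$. The instances of [12] give lower bounds that are at most logarithmic in these parameters. We know of no better earlier bounds for undirected single-source networks.

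Here we determine the dependence on $q$ up to a constant, and the dependence on $p$ up to a factor $O(\sqrt{\log(p+1)})$. The worst gaps for splittable routing are as follows.

| Networks | at most $q$ dominant extreme points | dimension at most $p$ |
|---|---|---|
| undirected, one source | $\Theta(q^{1/3})$ | $\Omega(\sqrt p)$ and $O(\sqrt{p\log(p+1)})$ |
| undirected, any number of sources | $\Theta(q)$ | $\Theta(p)$ |
| directed, one source (from [2, 5]) | $\Theta(q)$ | $\Theta(p)$ |

The first row is the main result. It rests on an identity between the gap and a Lipschitz constant. Makarychev and Makarychev [14] found a related link between vertex sparsifiers and Lipschitz extension. We also borrow two classical ideas from nonlinear functional analysis [4]: Steiner points give Lipschitz selections, and Lipschitz maps can be ruled out by applying linear inequalities to their derivatives.

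Section 2 establishes the identity and Section 3 the upper bounds. Section 4 carries these bounds over to congestion and to a few sources. The lower bounds are collected in Section 5.

## 2 The single-source model and its covering maps

Orient the edges arbitrarily and allow flows to take either sign. A *routing template* $y$ assigns a unit flow $y^t$ from $r$ to each receiver $t\in\mathcal T\subseteq\mathcal V\setminus\{r\}$. For capacities $x\in\mathbb R_+^{\mathcal E}$, the pair $(y,x)$ *supports* a demand vector $d$ if

$$\sum_{t\in\mathcal T}d_t\,|y^t_e|\le x_e\qquad e\in\mathcal E .$$

Both problems minimize $\sum_ec_ex_e$. The static one requires a single $y$ for all $d\in\mathcal D$, and the dynamic one allows a different $y$ for each $d$. Inequalities, absolute values and positive parts of vectors are taken componentwise. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms.

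Vectors $d^1,\dots,d^q\in\mathcal D$ *generate* $\mathcal D$ if every $d\in\mathcal D$ is at most some convex combination of them. The *dominant* extreme points, namely those that are componentwise maximal in $\mathcal D$, have this property. In both problems it suffices to support a generating set. For static routing this follows from linearity, and for dynamic routing from averaging flows [10, Lemma 1].

Throughout, $A$ is a nonnegative $k\times q$ matrix with no zero row.

**Definition 1** *An instance has* pattern $A$ *if each receiver $t$ has a type $i(t)\in\{1,\dots,k\}$ and a weight $w_t\ge0$ such that the vectors $d^h=(w_tA_{i(t)h})_{t\in\mathcal T}$, $h=1,\dots,q$, generate $\mathcal D$. We denote by $\operatorname{gap}(A)$ the least $K$ such that $OPT(F)\le K\cdot OPT(F\,dyn)$ on all undirected single-source instances with pattern $A$.*

Once receivers with identically zero demand are dropped, any matrix whose columns generate $\mathcal D$ is a pattern of the instance. With $A$ we associate the norm

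$$\|z\|=\min\{\,|\lambda|_1:\ \lambda\ge0,\ A\lambda\ge|z|\,\}\qquad z\in\mathbb R^k .$$

Its dual norm is $\|f\|^*=\max_h\sum_iA_{ih}|f_i|$.

**Lemma 1** *For an instance with pattern $A$,*

$$OPT(F)=\max\Big\{\sum_tw_t\,\psi(t)_{i(t)}:\ \psi(r)=0,\ \ \|\psi(u)-\psi(v)\|\le c_{uv}\ \ \forall\,uv\in\mathcal E\Big\},\tag{1}$$

$$OPT(F\,dyn)=\max\Big\{\sum_tw_t\,(A\varphi(t))_{i(t)}:\ \varphi(r)=0,\ \ |\varphi(u)-\varphi(v)|_1\le c_{uv}\ \ \forall\,uv\in\mathcal E\Big\},\tag{2}$$

*where $\psi:\mathcal V\to\mathbb R^k$ and $\varphi:\mathcal V\to\mathbb R^q$.*

**Proof.** Let $N$ be a polyhedral norm with dual $N^*$. Consider vector-valued flows $f$ with prescribed net inflow $b(v)$ at each $v\ne r$. By linear programming duality, the minimum of $\sum_ec_eN^*(f_e)$ equals the maximum of $\sum_{v\neq r}\langle b(v),\psi(v)\rangle$ subject to $\psi(r)=0$ and $N(\psi(u)-\psi(v))\le c_{uv}$ on all edges.

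For (1), let $N=\|\cdot\|$. Let $b(t)$ be $w_t$ times the $i(t)$-th unit vector, and let $b$ vanish outside $\mathcal T$. A static solution $(y,x)$ gives the flow $f_{e,i}=\sum_{t:i(t)=i}w_ty^t_e$, which has $\|f_e\|^*\le x_e$. Conversely, a path decomposition of each coordinate of $f$ gives a template with $\sum_{t:i(t)=i}w_t|y^t_e|\le|f_{e,i}|$. This template is feasible for $x_e=\|f_e\|^*$.

For (2), let $N=|\cdot|_1$ and $b(t)=(d^1_t,\dots,d^q_t)$. By path decomposition, $d^h$ can be routed within $x$ exactly when some ordinary flow $f_{\cdot,h}$ delivers $d^h$ and has $|f_{e,h}|\le x_e$. Thus the capacity needed on $e$ is $\max_h|f_{e,h}|=N^*(f_e)$. ∎

Comparing the two costs therefore amounts to converting a potential $\psi$ into a potential $\varphi$.

**Definition 2** *A* covering map *for $A$ is a map $C:\mathbb R^k\to\mathbb R^q$ with $C(0)=0$ and $AC(z)\ge z$ for all $z$. It is $K$-Lipschitz if $|C(z)-C(z')|_1\le K\|z-z'\|$ for all $z,z'$. We denote by $L(A)$ the infimum of the $K$ for which a $K$-Lipschitz covering map exists.*

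**Theorem 1** *For every pattern $A$, $\operatorname{gap}(A)=L(A)$.*

**Proof.** Let $C$ be a $K$-Lipschitz covering map, and let $\psi$ be optimal in (1). Then $\varphi=(C\circ\psi)/K$ is feasible in (2) and has value at least $OPT(F)/K$. Hence $\operatorname{gap}(A)\le L(A)$.

For the converse, suppose that $K=\operatorname{gap}(A)$ is finite. Take a finite set $Z\subset\mathbb R^k$ containing $0$. Form the complete graph on $Z$, with source $0$ and costs $\|z-z'\|$. For each $z\in Z$ and each type $i$, attach to $z$ a receiver of type $i$ and weight $w_{z,i}\ge0$, using an edge of cost zero.

The potential equal to $z$ at node $z$ and at its attached receivers is feasible in (1). It shows that $OPT(F)\ge\sum_{z,i}w_{z,i}z_i$. Let $\mathcal C$ be the compact convex set of $K$-Lipschitz maps $Z\to\mathbb R^q$ that vanish at $0$. Multiplying an optimal solution of (2) by $K$, we obtain, for every $w\ge0$, some $C\in\mathcal C$ with

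$$\sum_{z,i}w_{z,i}\,(AC(z)-z)_i\ge0 .$$

The compact convex set $\{(AC(z)-z)_{z\in Z}:C\in\mathcal C\}$ therefore cannot be strictly separated from the nonnegative orthant. So some $C\in\mathcal C$ satisfies $AC(z)\ge z$ on all of $Z$.

Now let $Z$ increase to $\mathbb Q^k$. The maps obtained satisfy $|C(z)|_1\le K\|z\|$, so a diagonal subsequence converges at every rational point. The limit extends by continuity to a $K$-Lipschitz covering map. ∎

For example, suppose that the columns of $A$ are nonzero and have disjoint supports. Put $C_h(z)=\max\{|z_i|/A_{ih}:A_{ih}>0\}$. Each $C_h$ is a seminorm and $\|z\|=\sum_hC_h(z)$, so $C$ is a 1-Lipschitz covering map. This is the splittable equality of [10, 11] in our setting.

## 3 Static versus dynamic routing for few scenarios and low dimension

We build covering maps by averaging over a set of covers that varies slowly with $z$. Define the nonempty polytope

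$$\Pi(z)=\{\lambda\ge0:\ A\lambda\ge z,\ |\lambda|_1=2\|z\|\}.$$

**Lemma 2** *For every $\lambda\in\Pi(z)$ and every $z'$, there is $\lambda'\in\Pi(z')$ with $|\lambda-\lambda'|_1\le10\|z-z'\|$.*

**Proof.** Put $\varepsilon=\|z-z'\|$ and $a=\|z'\|$. Choose $\nu\ge0$ with $|\nu|_1=\varepsilon$ and $A\nu\ge|z-z'|$. The vector $\mu=\lambda+\nu$ satisfies $A\mu\ge z'$. Its mass $m=2\|z\|+\varepsilon$ satisfies $-\varepsilon\le m-2a\le3\varepsilon$. If $m\le2a$, we obtain $\lambda'$ by adding $2a-m\le\varepsilon$ to one coordinate of $\mu$.

If $m>2a$, choose $\lambda^*\ge0$ with $|\lambda^*|_1=a$ and $A\lambda^*\ge z'$. Let $\lambda'=(1-\alpha)\mu+\alpha\lambda^*$, where $\alpha=(m-2a)/(m-a)\in(0,1]$. Then $\lambda'\in\Pi(z')$, and

$$|\lambda'-\mu|_1\le\alpha(m+a)\le3(m-2a)\le9\varepsilon .\qquad∎$$

For a polytope $P$, let $H_P(g)=\max_{u\in P}\langle g,u\rangle$. The next lemma is the standard estimate for Steiner points, stated for two noise distributions.

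**Lemma 3** *Let $g$ have independent coordinates with density $\rho$. Assume that $\rho$ is the standard Gaussian density, in which case put $\kappa=1$, or that $\rho(u)=\cos^2(\pi u/2)$ on $[-1,1]$, in which case put $\kappa=\pi$. Then $\operatorname{st}(P)=\mathbb E\,\nabla H_P(g)$ belongs to $P$, and*

$$|\operatorname{st}(P)-\operatorname{st}(P')|_2\le\kappa\,\big(\mathbb E\,(H_P(g)-H_{P'}(g))^2\big)^{1/2}.$$

**Proof.** Almost surely $\nabla H_P(g)$ is a vertex of $P$, so its mean lies in $P$. Integration by parts gives $\operatorname{st}(P)_j=\mathbb E[H_P(g)\xi_j]$, where $\xi_j=-\rho'(g_j)/\rho(g_j)$. The $\xi_j$ are independent and centered, with variance $\int(\rho')^2/\rho=\kappa^2$. Apply Bessel's inequality to $H_P(g)-H_{P'}(g)$. ∎

The lemma controls the Euclidean norm, and passing directly to $|\cdot|_1$ would cost a factor $\sqrt q$. We do better by raising all small coordinates to a common level, which leaves few coordinates free to vary.

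**Theorem 2** *In an undirected single-source network, if $\mathcal D$ has at most $q$ dominant extreme points, then*

$$OPT(F)\le30\,q^{1/3}\,OPT(F\,dyn).$$

**Proof.** Let the $q$ columns of $A$ list the dominant extreme points, with repetitions if needed. Put $s(z)=\operatorname{st}(\Pi(z))$, using the bounded noise of Lemma 3.

Fix $z,z'$ and let $\varepsilon=\|z-z'\|$. All coordinates of $g$ lie in $[-1,1]$, so Lemma 2 gives $|H_{\Pi(z)}(g)-H_{\Pi(z')}(g)|\le10\varepsilon$. Thus $|s(z)-s(z')|_2\le10\pi\varepsilon$.

For $\tau>0$ define

$$C_h(z)=\max\{s_h(z),\ \tau\|z\|\}.$$

This is a covering map, because $C(0)=0$ and $C(z)\ge s(z)\in\Pi(z)$.

Let $I$ be the set of indices $h$ with $s_h(z)>\tau\|z\|$ or $s_h(z')>\tau\|z'\|$. Since $|s(z)|_1=2\|z\|$, and likewise for $z'$, we have $|I|\le4/\tau$. The difference $|C_h(z)-C_h(z')|$ is at most $\tau\varepsilon$ for $h\notin I$, and at most $\tau\varepsilon+|s_h(z)-s_h(z')|$ for $h\in I$. By the Cauchy–Schwarz inequality,

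$$|C(z)-C(z')|_1\le\big(q\tau+20\pi/\sqrt\tau\big)\,\varepsilon .$$

For $\tau=10q^{-2/3}$ the factor is less than $30q^{1/3}$, and Theorem 1 applies. ∎

A polytope of small dimension can have arbitrarily many dominant points, so the dimension needs a separate argument. For a convex body $B$ with $0$ in its interior, let $\|u\|_B=\min\{a\ge0:u\in aB\}$. We use the following result.

**Theorem 3** (Bizeul [6, Corollary 1.5]) *There is an absolute constant $c_0$ such that every convex body in $\mathbb R^p$ has an invertible affine image $B$, with $0$ in its interior, for which*

$$\mathbb E\,H_B(g)\cdot\mathbb E\,\|g\|_B\le c_0\,p\log(p+1),$$

*where $g$ is standard Gaussian.*

The estimate is usually written for spherical means, as $M(B)M^*(B)\le c_0\log(p+1)$ with $B$ isotropic. Each Gaussian mean is $\mathbb E|g|_2\le\sqrt p$ times the spherical one. The earlier estimate of Bizeul and Klartag [7] has $\log^3$ in place of $\log$, and would give the next theorem with the same change.

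**Theorem 4** *There is an absolute constant $c_1$ such that, in an undirected single-source network with $\dim\mathcal D=p\ge1$,*

$$OPT(F)\le c_1\sqrt{p\log(p+1)}\;OPT(F\,dyn).$$

**Proof.** Let the columns $d^h$ of $A$ be all the extreme points of $\mathcal D$. Write $\mathcal D=o+TB$, where $T$ is an injective linear map and $B\subset\mathbb R^p$ is as in Theorem 3. Then $d^h=o+Tb^h$, where the $b^h$ are the vertices of $B$. Also $o=A\lambda^o$ for some probability vector $\lambda^o$. Put

$$\omega=\mathbb E\,H_B(g),\qquad\ell=\mathbb E\,\|g\|_B,\qquad R=\max_{b\in B}|b|_2 .$$

Since $H_B(g)\ge\langle g,b\rangle^+$ for all $b\in B$, we have $R\le\sqrt{2\pi}\,\omega\le3\omega$. The function $H_B$ is $R$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb EH_B(g)^2\le\omega^2+R^2\le8\omega^2$.

*Step 1: selecting a point of $B$.* Let

$$P(z)=\Big\{\sum_h\lambda_hb^h:\lambda\in\Pi(z)\Big\}\subseteq2\|z\|B,$$

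and let $s(z)=\operatorname{st}(P(z))$, now with Gaussian noise. Write $s(z)=2\|z\|\,b(z)$ with $b(z)\in B$, and set $b(0)=0$. Since $s(z)\in P(z)$,

$$2\|z\|\,\big(o+Tb(z)\big)\ge z.\tag{3}$$

Let $\varepsilon=\|z-z'\|$. By Lemma 2,

$$|H_{P(z)}(g)-H_{P(z')}(g)|\le10\varepsilon\max\{H_B(g),H_B(-g)\}.$$

The maximum has second moment at most $16\omega^2$. Lemma 3 then gives $|s(z)-s(z')|_2\le40\omega\varepsilon$, and hence

$$2\|z\|\,|b(z)-b(z')|_2=\big|s(z)-s(z')+2(\|z'\|-\|z\|)\,b(z')\big|_2\le46\,\omega\varepsilon.\tag{4}$$

*Step 2: replacing a point of $B$ by weights on the vertices.* Consider the norm $N(u)=\max\{\|u\|_B,\|-u\|_B\}$, which has $\mathbb EN(g)\le2\ell$. If $N(u)\le1$, then both $o+Tu$ and $o-Tu$ lie in $\mathcal D$, and so are nonnegative. Therefore

$$|Tu|\le N(u)\,o\qquad u\in\mathbb R^p.\tag{5}$$

For $v\in\mathbb R^p$, let $\lambda(v)$ be the lexicographically least probability vector minimizing $N(v-\sum_h\lambda_hb^h)$. For $\sigma>0$ and $b\in B$, define the probability vector

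$$\mu(b)=\mathbb E\,\lambda(b+\sigma g).$$

The point $b+\sigma g$ is at $N$-distance $\sigma N(g)$ from $b\in B$. Its nearest point $\sum_h\lambda_h(b+\sigma g)\,b^h$ in $B$ is thus within $2\sigma N(g)$ of $b$. Using (5) and taking expectations,

$$A\mu(b)\ge o+Tb-4\sigma\ell\,o.\tag{6}$$

Every $\lambda(v)$ has mass one, so $|\mu(b)-\mu(b')|_1$ is at most the $L_1$ distance between the densities of $b+\sigma g$ and $b'+\sigma g$. The derivative of such a density in a unit direction has $L_1$ norm $\mathbb E|g_1|/\sigma\le1/\sigma$. Hence

$$|\mu(b)-\mu(b')|_1\le|b-b'|_2/\sigma.\tag{7}$$

*Step 3: the covering map.* Define

$$C(z)=2\|z\|\,\big(\mu(b(z))+4\sigma\ell\,\lambda^o\big).$$

By (3) and (6), this is a covering map. By (4) and (7),

$$|C(z)-C(z')|_1\le2\|z\|\,\big|\mu(b(z))-\mu(b(z'))\big|_1+2\varepsilon(1+4\sigma\ell)\le\Big(\frac{46\omega}{\sigma}+2+8\sigma\ell\Big)\varepsilon .$$

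Taking $\sigma=2\sqrt{\omega/\ell}$ gives $L(A)\le2+39\sqrt{\omega\ell}$. Theorems 1 and 3 complete the proof. ∎

## 4 Generalizations

In this section the columns of $A$ generate $\mathcal D$. By the proofs above, $A$ can be chosen so that $L(A)$ is at most the factor in Theorem 2, or the factor in Theorem 4.

### 4.1 Prescribed capacities

The bounds hold edge by edge, as well as for the total cost.

**Corollary 1** *If the capacities $x$ of an undirected single-source network support $\mathcal D$ dynamically, then $L(A)\,x$ supports $\mathcal D$ with a single template.*

**Proof.** The statically feasible capacities form an upward closed polyhedron. If $L(A)x$ lay outside it, separation would give costs $c\ge0$ with

$$OPT(F)>L(A)\,\langle c,x\rangle\ge L(A)\,OPT(F\,dyn).$$

This contradicts Theorem 1. ∎

### 4.2 A few sources

Now let each commodity have its own origin and destination, and index the rows of $A$ by commodities. We use the following result of Charikar, Leighton, Li and Moitra [8]. For any $k_0\ge2$ terminals in an undirected capacitated network, one template routes every feasible demand among those terminals with congestion $O(\log k_0)$.

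**Theorem 5** *In an undirected network where the commodities have $k_0\ge2$ distinct origins, the gap is $O(L(A)\log k_0)$.*

**Proof.** Let $x$ be dynamically feasible. Contract the origins into one source, and give each commodity a private leaf of large capacity at its destination. Corollary 1 yields a template that fits within $L(A)x$. In the original network, this template serves each commodity along a fixed distribution of paths, which may start at the wrong origins.

For $d\in\mathcal D$, let $d'$ be the demand among the origins that moves each commodity from its own origin to the starting points of its paths. We can route $d'$ within $(L(A)+1)x$, by following the dynamic routing of $d$ and then the static paths backwards. The template of [8] therefore routes every such $d'$ within $O(L(A)\log k_0)\,x$. Concatenating the two templates gives a static routing. ∎

## 5 Some examples

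We begin with the dimension. As in [12], the source is joined by expensive edges to all nodes of a well connected graph. We take that graph to be a hypercube, and the demands to be quadratic functions on it.

**Theorem 6** *For every $m\ge1$ there is an undirected single-source instance with $2^m+1$ nodes, $\dim\mathcal D\le\binom m2$, and gap at least $m/112$.*

**Proof.** The receivers are the nodes of the hypercube $Q=\{-1,1\}^m$, whose edges cost $1$. Each of them is joined to $r$ by an edge of cost $m$. Let $\mathcal D$ be the convex hull of the vectors $d^v$, $v\in Q$, where

$$d^v_t=\frac{\langle t,v\rangle^2}{m}=1+\frac2m\sum_{j<l}t_jt_l\,v_jv_l .$$

The second expression shows that $\dim\mathcal D\le\binom m2$.

*Dynamic cost.* Let $t$ be uniform in $Q$, and let $\gamma$ be an independent standard Gaussian number. Using $\cosh u\le e^{u^2/2}$,

$$\mathbb E\,e^{d^v_t/4}=\mathbb E\,e^{\gamma\langle t,v\rangle/\sqrt{2m}}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2 .$$

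For nonempty $U\subseteq Q$, Jensen's inequality then gives

$$\sum_{t\in U}d^v_t\le4|U|\ln\frac{\sqrt2\cdot2^m}{|U|}\le2|U|+3|U|\log_2\frac{2^m}{|U|}.$$

By the edge-isoperimetric inequality [13], at least $|U|\log_2(2^m/|U|)$ hypercube edges leave $U$. So capacity $2$ on the edges at $r$ and capacity $3$ on the hypercube edges satisfy every cut condition. By the max-flow min-cut theorem, $OPT(F\,dyn)\le\frac72m2^m$.

*Static cost.* Let $A$ have columns $d^v$. Set $\psi(r)=0$ and

$$\psi(u)_t=\frac m{16}\Big(\langle t,u\rangle-\frac m2\Big)^+\qquad u,t\in Q .$$

If $\psi(u)_t>0$, then $d^u_t>m/4$. Since $\psi(u)_t\le m^2/32$, it follows that $\psi(u)\le\frac m8d^u$, and so $\|\psi(u)\|\le m$.

For adjacent $u,v\in Q$, each coordinate of $|\psi(u)-\psi(v)|$ is at most $m/8$. Coordinate $t$ vanishes unless $d^u_t>m/4$ or $d^v_t>m/4$. Hence $|\psi(u)-\psi(v)|\le(d^u+d^v)/2$, and so $\|\psi(u)-\psi(v)\|\le1$.

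Thus $\psi$ is feasible in (1), and $OPT(F)\ge\sum_t\psi(t)_t=m^22^m/32$. ∎

Consequently, over undirected single-source instances with at most $n$ nodes and dimension at most $p$, the worst gap is

$$\Omega\big(\min\{\log n,\sqrt p\}\big)\qquad\text{and}\qquad O\big(\min\{\log n,\sqrt{p\log(p+1)}\}\big).$$

Next we show that Theorem 2 is tight up to a constant. We need Grothendieck's inequality, whose real constant is less than $2$ (see [15]). For every real matrix $J$ and all vectors $u_h,v_i$ in a Euclidean unit ball, it gives

$$\sum_{h,i}J_{hi}\langle u_h,v_i\rangle\le2\max_{\eta_i\in\{-1,1\}}|J\eta|_1.\tag{8}$$

**Theorem 7** *For every integer $M\ge2$ there is a pattern $A$ with $M^3$ columns and $\operatorname{gap}(A)\ge M/40$. Hence the worst gap over undirected single-source instances with at most $q$ dominant extreme points is $\Theta(q^{1/3})$.*

**Proof.** Put $m=M^2$. The rows of $A$ are the words $i\in\mathbb Z_M^m$, and its columns are the pairs $(j,a)\in\{1,\dots,m\}\times\mathbb Z_M$. The entry is $1$ if $i_j=a$, and $0$ otherwise. By Theorem 1, it suffices to show that a $K$-Lipschitz covering map must have $K\ge M/40$.

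Take the positive part of such a map, and convolve it with a smooth symmetric probability density supported in the unit ball of $\|\cdot\|$. The result is a smooth $K$-Lipschitz map $C$ with

$$C(z)\ge0,\qquad AC(z)\ge z,\qquad|C(z)|_1\le K(\|z\|+1).$$

We test $C$ on a family of vectors indexed by the torus $(\mathbb R/M\mathbb Z)^m$. On $\mathbb R/M\mathbb Z$, let $\chi(u)=(1-\operatorname{dist}(u,0))^+$. For $\theta$ in the torus, define

$$\lambda(\theta)_{j,a}=\chi(\theta_j-a),\qquad z(\theta)_i=\Big(\sum_j\chi(\theta_j-i_j)-\frac m4\Big)^+,\qquad f(\theta)=C(z(\theta)).$$

We have $|\lambda(\theta)|_1=m$ and $0\le z(\theta)\le A\lambda(\theta)$. Thus $\|z(\theta)\|\le m$ and

$$|f(\theta)|_1\le2Km.\tag{9}$$

*An upper bound on the variation of $f$.* Almost every $\theta$ is a point of differentiability of $z$. Fix such a point and put $\gamma_i=|\nabla z_i(\theta)|_2$. If $z_i(\theta)=0$, then $\theta$ minimizes $z_i$, so $\gamma_i=0$. Otherwise $\gamma_i\le\sqrt m$ and $(A\lambda(\theta))_i>m/4$. Therefore $\gamma\le\frac4{\sqrt m}A\lambda(\theta)$, which gives $\|\gamma\|\le4\sqrt m$.

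Let $J$ be the Jacobian of $C$ at $z(\theta)$, with column $i$ multiplied by $\gamma_i$. The norm $\|\cdot\|$ ignores signs, so $|J\eta|_1\le K\|\gamma\|$ for every sign vector $\eta$.

Write $\nabla z_i=\gamma_iv_i$ with $|v_i|_2\le1$. Let $u_{j,a}$ be the $j$-th unit vector multiplied by the sign of $\partial_jf_{j,a}$. The chain rule and (8) yield

$$\sum_{j,a}|\partial_jf_{j,a}(\theta)|=\sum_{(j,a),\,i}J_{(j,a),i}\,\langle u_{j,a},v_i\rangle\le8K\sqrt m.\tag{10}$$

*A lower bound on the variation of $f$.* Let $i(\theta)$ be the word obtained by rounding each $\theta_j$ to a nearest element of $\mathbb Z_M$. Each term $\chi(\theta_j-i_j(\theta))$ is at least $1/2$. The covering property for this row gives

$$\sum_jf_{j,i_j(\theta)}(\theta)\ge z(\theta)_{i(\theta)}\ge m/4.\tag{11}$$

Fix $j$ and all coordinates other than $\theta_j$, and let $\mathbb E_j$ denote the uniform average over $\theta_j$. Every Lipschitz function $G$ on a circle of length $M$ satisfies $\max G\le\mathbb E_jG+M\,\mathbb E_j|G'|$. Since $i_j(\theta)$ takes each value with probability $1/M$,

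$$\mathbb E_j\,f_{j,i_j(\theta)}(\theta)\le\frac1M\sum_a\max_{\theta_j}f_{j,a}\le\sum_a\Big(\frac1M\,\mathbb E_jf_{j,a}+\mathbb E_j|\partial_jf_{j,a}|\Big).$$

Average over the other coordinates and sum over $j$. By (9), (10) and (11),

$$\frac{M^2}4\le\frac{2Km}M+8K\sqrt m=10KM .$$

So $K\ge M/40$.

An instance with pattern $A$ keeps both optimal values when $\mathcal D$ is replaced by the convex hull of its $M^3$ generators. For $q\ge8$, the last assertion follows by taking $M=\lfloor q^{1/3}\rfloor$ and using Theorem 2. ∎

The lower bounds in $p$ and $q$ persist when the dynamic routing must be unsplittable, at the price of more nodes. Replace each receiver by $N$ leaves, attached at zero cost, each with a share $1/N$ of its demand. Neither splittable optimum changes, and $p$ and $q$ do not increase. Rounding path proportions to multiples of $1/N$ gives one path per leaf. It changes the loads on the original edges by $O(1/N)$, uniformly over $\mathcal D$. Hence the unsplittable dynamic optimum tends to $OPT(F\,dyn)$ as $N$ grows.

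Finally, both assumptions on the network are needed. The upper bound below is the argument of [5], and the directed example is essentially that of [2].

**Theorem 8** *In any network, directed or not and with any number of sources, the gap is at most $\min\{q,p+1\}$. For every $q\ge2$ there are instances with at most $q$ extreme demands, and so with $p\le q-1$, whose gap is at least*

- *$(q-1)/2$, on a directed network with one source;*
- *$(q-1)/4$, on an undirected network with many sources.*

**Proof.** The centroid $o$ of $\mathcal D$ satisfies $\mathcal D-o\subseteq-p(\mathcal D-o)$. Demands are nonnegative, so $d\le(p+1)o$ for all $d\in\mathcal D$. The template used for $o$ thus serves all of $\mathcal D$ once the capacities are multiplied by $p+1$. Applying this to the convex hull of the dominant extreme points gives the bound $q$.

For the directed example, take arcs of cost $1$ from $r$ to nodes $1,\dots,q$. Each pair $\{a,b\}$ is a receiver, entered by free arcs from $a$ and $b$. Scenario $a$ puts unit demand on the pairs containing $a$. In that scenario we serve $\{a,b\}$ through $b$, so the dynamic cost is at most $q$. Under static routing, scenario $a$ forces the arc $(r,a)$ to carry the flows of all pairs containing $a$ at once. Summing over $a$ gives a static cost of at least $\binom q2$.

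For the undirected example, the nodes are the $n$ vectors over $\mathbb F_2$ whose coordinates are indexed by the pairs $\{a,b\}\subseteq\{1,\dots,q\}$. Let $e_{ab}$ be the unit vectors, and let $W_a$ be the span of $\{e_{ab}:b\ne a\}$. Join distinct nodes $u,v$ by an edge of colour $a$ and cost $1$ whenever $u+v\in W_a$, allowing parallel edges. For each node $u$ and each pair $\{a,b\}$ there is a commodity from $u$ to $u+e_{ab}$. It has unit demand in scenarios $a$ and $b$, and no demand in the others.

In scenario $a$, route this commodity through a uniformly random node of $u+W_b$, using at most two edges of colour $b$. Each edge of colour $b$ then carries at most $4/|W_b|$, and there are fewer than $n|W_b|/2$ such edges. The dynamic cost is thus at most $2qn$.

On the other hand, every path for this commodity changes coordinate $\{a,b\}$, so it uses an edge of colour $a$ or $b$. Under static routing, an edge of colour $a$ must carry at once the flows of all commodities active in scenario $a$. Each commodity therefore contributes at least $1$ to the static cost, which is at least $n\binom q2$. ∎

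## 6 Conclusions

For splittable routing in undirected single-source networks, the worst gap of a demand pattern equals the best Lipschitz constant of its covering maps. The disjoint supports of [10, 11] give constant one. With $q$ arbitrary scenarios the worst constant is $\Theta(q^{1/3})$, and in dimension $p$ it is $p^{1/2+o(1)}$.

Three questions are left open. First, a factor $\sqrt{\log p}$ separates Theorems 4 and 6. Second, Theorem 7 gives no bound on the size of its networks, so the joint dependence on $q$ and $n$ is not determined. Third, suppose that each receiver has positive demand in at most $\Delta$ dominant extreme points. Theorem 7 has $\Delta=M^2$, so the gap can be $\Omega(\sqrt\Delta)$, and both examples of Theorem 8 have $\Delta=2$. We do not know whether the undirected single-source gap is bounded by a function of $\Delta$ alone.
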